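\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\AL}{\texttt{AL}}
\newcommand{\tw}{\mathcal{W}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\Var}{Var}
\newcommand{\red}{\mathsf{r}}
\newcommand{\blue}{\mathsf{b}}
\newcommand{\gray}{\mathsf{g}}

\title{Average-Linkage better than Random:\\ A Constant-Factor Guarantee on Every Metric}
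\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average-Linkage is one of the most widely used algorithms for Hierarchical Clustering (HC). Yet for the two objectives introduced to explain its success, \citet{CCN} showed that its worst-case ratio is that of a random tree. They asked for an objective, or a property of the data, that tells the two apart. We show that the triangle inequality is such a property. Write the dissimilarity objective as a minimization problem, which leaves its optimal trees unchanged. Then Average-Linkage is a constant-factor approximation on every metric, while a random tree has unbounded ratio and single-linkage and complete-linkage lose a factor $\Omega(\sqrt n)$. We also prove a guarantee that holds at all scales at once. For every $\kappa>2$ and $a>0$, a level of the Average-Linkage tree joins the pairs at distance at most $a$ and separates the pairs at distance at least $\kappa a$, up to a number of errors linear in the number of pairs in between. The threshold $2$ is optimal for any algorithm. Both results extend to relaxed triangle inequalities, and so to squared Euclidean, cosine and kernel dissimilarities.
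\end{abstract}

\section{Introduction}
Hierarchical Clustering (HC) arranges $n$ datapoints as the leaves of a rooted binary tree, so that every node of the tree is a cluster. It is a standard tool in phylogenetics and in exploratory data analysis. Very often the tree is built by \emph{Average-Linkage}, also known as UPGMA \citep{SM}: start from singletons, and keep merging the two clusters whose average dissimilarity is smallest.

A natural way to explain such a heuristic is to find an objective that it approximately optimizes. Let $|T_{ij}|$ be the size of the smallest cluster of the tree $T$ that contains $i$ and $j$. Three objectives have received most of the attention. The first two use similarities $s_{ij}$ and are due to \citet{Das} and \citet{MW}. The third uses dissimilarities $w_{ij}$ and was studied by \citet{CKMM}:
\begin{align}
&\min_T~ \sum_{i<j}s_{ij}\,|T_{ij}|,\label{obj1}\tag{\texttt{HC-OBJ-1}}\\
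&\max_T~ \sum_{i<j}s_{ij}\,(n-|T_{ij}|),\label{obj2}\tag{\texttt{HC-OBJ-2}}\\
&\max_T~ \sum_{i<j}w_{ij}\,|T_{ij}|.\label{obj3}\tag{\texttt{HC-OBJ-3}}
\end{align}
Average-Linkage can be polynomially far from optimal for \ref{obj1}, but it is a $\frac13$-approximation for \ref{obj2} and a $\frac23$-approximation for \ref{obj3}. \citet*{CCN} proved that these two ratios are tight, and pointed out that a random tree achieves them without looking at the data. They closed by asking for an objective that sets Average-Linkage apart, or for properties of real data under which it beats random solutions and the other heuristics.

The list above omits one combination, namely minimization with dissimilarities:
\begin{equation}
\min_T~ \sum_{i<j}w_{ij}\,(n-|T_{ij}|).\label{obj4}\tag{\texttt{HC-OBJ-4}}
\end{equation}
Here every triple of points pays the dissimilarity of the pair that the tree joins first. This objective is related to \ref{obj3} as \ref{obj1} is related to \ref{obj2}: their sum does not depend on $T$. So it has the same optimal trees as \ref{obj3}, and it is NP-hard \citep{Das}. It stays NP-hard on metrics, since adding a constant to all weights affects all trees equally. The difference is that a random tree no longer approximates it.

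\paragraph{Our Contributions.} We answer the question of \citet{CCN}. Our main result needs no assumption on dimension or separation, and no generative model (Theorem~\ref{thm:main} and Proposition~\ref{prop:others}):
\begin{quote}
\emph{On every metric, Average-Linkage is an $O(1)$-approximation for \ref{obj4}. Already on the line, a random tree has unbounded ratio, and single-linkage and complete-linkage have ratio $\Omega(\sqrt n)$.}
\end{quote}
The guarantee also holds inside every cluster of the tree. It extends to dissimilarities that satisfy the triangle inequality up to a constant factor, and to implementations that merge only approximately closest clusters. For \ref{obj3} itself, it implies that on metrics Average-Linkage beats $\frac23$, which a random tree does not. The constants in our proofs are large and we have not optimized them.

An objective of this kind is dominated by the top of the tree. Our second result concerns every level separately, and locates exactly where Average-Linkage starts to work (Theorem~\ref{thm:window}):
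\begin{quote}
\emph{Fix $\kappa>2$. On every metric and for every $a>0$, a level of the Average-Linkage tree joins the pairs at distance at most $a$ and separates the pairs at distance at least $\kappa a$, with $O(N)$ exceptions, where $N$ is the number of pairs at distance strictly between $a$ and $\kappa a$. For $\kappa\le2$ no algorithm has this guarantee.}
\end{quote}
For example, suppose that deleting $\epsilon n$ arbitrary points leaves groups of diameter at most $a$ at mutual distance at least $2.01a$. Then Average-Linkage recovers these groups on all but $O(\epsilon n^2)$ pairs. The hard instance of \citet{CCN}, made into a metric, sits exactly at $\kappa=2$.

The second result implies that the distances between any two current clusters are concentrated around their average. It follows that the same tree is also a constant-factor approximation for \ref{obj4} with any fixed power of the distance, for Dasgupta's objective with slowly decaying similarities, and for the Euclidean objective of \citet{WM} (Section~\ref{sec:consequences}).

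The obstacle in both proofs is that Average-Linkage sees only averages. Two clusters could occupy nearly the same spot and still look far apart, because each carries a few remote points. We show that Average-Linkage cannot build such clusters. To absorb a remote point, a cluster must also absorb many points at intermediate distances, and the optimum has to pay for those.

\paragraph{Further Related Work.} The closest work is by \citet{LB}. They compare the cohesion of the clusters with their separation, and obtain criteria that distinguish Average-Linkage from random trees and from other linkages. In particular, they show that on a metric the diameter of a cluster is $O(\log n)$ times the smallest average distance between clusters, and that this is nearly tight. We bound typical distances instead of extreme ones, which removes the dependence on $n$, and we compare with the optimal tree for a global objective. For classical $k$-clustering objectives, Average-Linkage is not a constant-factor approximation in general \citep{DL,LB}; see \citet{DLa} for upper bounds. \citet{Roch} interprets it as a greedy method for another global objective.

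\citet{CCNY} show that Average-Linkage is a $\frac12$-approximation for \ref{obj2} on the line, but only a $\frac13$-approximation for Gaussian kernels in high dimension. \citet{WM} show that every tree is a $\frac12$-approximation for \ref{obj3} on metrics, and design an objective suited to bisecting $k$-means. For general weights, the ratios of \citet{CCN} have been improved to $0.585$ for \ref{obj2} \citep{AAV} and $0.74$ for \ref{obj3} \citep{NYA}.

Related to our second result, \citet{GMT} analyze one level of Average-Linkage for aggregating three clusterings. \citet{BLG} show that standard linkage methods can be very sensitive to noise on general similarities, and design a robust substitute. \citet{ABN} construct, top-down, an ultrametric of constant average distortion for any metric. Their tail bound is stronger than the one we obtain for the tree that Average-Linkage builds.

\section{Notations and Basics}
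\paragraph{Notations.} The input is a set $V$ of $n$ points with symmetric dissimilarities $w(x,y)\ge0$, where $w(x,x)=0$. Distinct points may be at dissimilarity $0$. We write $\tw=\sum_{i<j}w_{ij}$, and we write $\OPT$ and $\AL$ for the values of \ref{obj4} achieved by the optimum and by Average-Linkage. For $K\ge1$, we call $w$ a \emph{$K$-metric} if
\[
w(x,z)\le K\max\{w(x,y),w(y,z)\}\qquad\text{for all }x,y,z\in V.
\]
A metric is a $2$-metric, and its $q$-th power is a $2^q$-metric. If $s$ is a positive semidefinite kernel with unit diagonal, such as the cosine or Gaussian kernel, then $1-s$ is half of a squared Euclidean distance and hence a $4$-metric. Average-Linkage behaves identically on the similarities $s$ and on the dissimilarities $1-s$.

Let $\Ball(o,\rho)=\{x:w(o,x)\le\rho\}$ and $w(x,S)=\min_{y\in S}w(x,y)$. For nonempty $A,B\subseteq V$, let $D(A,B)$ be the average of $w$ over $A\times B$, and let $\mu_A(S)=|A\cap S|/|A|$ be the \emph{mass} of $A$ in $S$. Random points $x\in A$, $y\in B$, $z\in C$ are always uniform and independent.

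Fix a run of Average-Linkage, with ties broken arbitrarily. A \emph{cluster} is a set that appears during the run. The \emph{height} of a merge of $A$ and $B$, and of the resulting cluster, is $D(A,B)$. Singletons have height $0$. Since $D(A\cup B,C)$ is a weighted average of $D(A,C)$ and $D(B,C)$, the heights of successive merges never decrease. Let $\Pcal_t$ be the partition obtained after all merges of height at most $t$. We call its members \emph{blocks}. Monotonicity gives the following facts.

\begin{observation}\label{obs:basic}
\emph{(a)} All merges inside a cluster $A$ of height at most $t$ have height at most $t$, and so $D(A,A)\le t$.
\emph{(b)} Distinct blocks $A,B$ of $\Pcal_t$ satisfy $D(A,B)>t$.
\emph{(c)} Just before a merge of height $h$, the current clusters have height at most $h$, any two of them satisfy $D\ge h$, and each is a union of blocks of $\Pcal_t$ for every $t<h$.
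\end{observation}

We use the standard decomposition over triples \citep{CCN,CCNY}. The factor $n-|T_{ij}|$ counts the points $k$ for which $ij$ is the first pair of $\{i,j,k\}$ to be joined. Call $(A,B,C)$ a \emph{merge triple} if Average-Linkage merges $A$ and $B$ while $C$ is another current cluster.

\begin{observation}\label{obs:triples}
Every set of three points can be written as $\{x,y,z\}$ with $x\in A$, $y\in B$, $z\in C$ for exactly one merge triple $(A,B,C)$. Summing over merge triples,
\[
\AL=\sum|A||B||C|\cdot D(A,B),\qquad
\OPT\ge\sum|A||B||C|\cdot\E\min\{w(x,y),w(x,z),w(y,z)\}.
\]
\end{observation}

\section{Hard Instances}\label{sec:hard}
We first show that some form of the triangle inequality is needed, and that it does not help the usual alternatives. Proofs are deferred to Appendix~\ref{app:hard}.

\subsection{Average-Linkage needs a triangle inequality}
\paragraph{Construction of the instance.} Let $n\ge4$ be even and $0\le a<b$. Split $V$ into equal halves $L,R$ and fix a perfect matching $\Mcal$ between them. Pairs inside a half and pairs in $\Mcal$ have dissimilarity $a$. All other pairs have dissimilarity $b$. Ties are broken in favor of $\Mcal$. For $a=0$ this is the instance of \citet{CCN}. It is a $K$-metric if $b\le Ka$, and a metric if $b\le2a$.

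\begin{lemma}\label{lem:hard-cost}
In this instance, $\OPT=a\binom n3$ and $\AL\ge(1-O(1/n))\frac{a+b}2\binom n3$.
\end{lemma}

So the ratio of Average-Linkage is unbounded in general, and at least $\frac{K+1}2-o(1)$ on $K$-metrics. Say that a partition \emph{errs} on a pair of dissimilarity $a$ if it separates it, and on a pair of dissimilarity $b$ if it keeps it together.

\begin{lemma}\label{lem:hard-window}
In this instance, every partition errs on at least one pair, and $(L,R)$ errs on $n/2$ pairs. Every partition formed by Average-Linkage errs on at least $n(n-2)/4$ pairs.
\end{lemma}

\subsection{Random trees and other linkages fail on the line}
Following \citet{ABBL}, call a deterministic method \emph{weight-robust} if replacing points by coincident copies does not change its tree, except that each leaf becomes a subtree of its copies. With ties broken consistently, single-linkage, complete-linkage and WPGMA are all weight-robust.

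\begin{proposition}\label{prop:others}
Consider \ref{obj4} for points on the line. A random tree has unbounded ratio, and every weight-robust method has ratio $\Omega(\sqrt n)$.
\end{proposition}

\section{Average-Linkage is a Constant-Factor Approximation}\label{sec:main}

\begin{theorem}\label{thm:main}
On every $K$-metric, $\AL\le\alpha_K\cdot\OPT$, where $\alpha_K=O(K^8)$.
\end{theorem}

The merges inside a cluster $U$ form a run of Average-Linkage on $U$. So every subtree is also an $\alpha_K$-approximation for its own points.

\begin{corollary}\label{cor:obj3}
On every $K$-metric, Average-Linkage is a $\frac{2\alpha_K}{3\alpha_K-1}$-approximation for \ref{obj3}, and this ratio exceeds $\frac23$. If the optimum of \ref{obj3} is at least $(1-\epsilon)n\tw$, then Average-Linkage achieves at least $(1-\alpha_K\epsilon)n\tw$.
\end{corollary}
\begin{proof}
The two values for \ref{obj3} are $n\tw-\AL$ and $n\tw-\OPT$, which gives the second claim. In a merge triple, $D(A,B)$ is the smallest of the three averages, so $\AL\le n\tw/3$. The ratio is at least $(n\tw-\AL)/(n\tw-\AL/\alpha_K)$, which is smallest at $\AL=n\tw/3$.
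\end{proof}

\subsection{The shape of Average-Linkage clusters}
Our first two lemmas do not use the triangle inequality. The first says that a cluster cannot stray far from any set containing half of it. It is a stopping-time argument in the spirit of \citet{JN}.

\begin{lemma}\label{lem:iso}
Let $A$ be a cluster of height at most $t$, and let $S\subseteq V$ satisfy $\mu_A(S)\ge\frac12$. Then
\[
\E_{x\in A}\,w(x,S)\le4t\,(1-\mu_A(S)).
\]
\end{lemma}
\begin{proof}
We use induction on $|A|$. For a singleton both sides are $0$. Otherwise let $A',A''$ be the children of $A$, with $\mu_{A'}(S)\ge\frac12$. Each side of the inequality for $A$ is the size-weighted average of the same side for the children. So it suffices to prove the inequality for both children. Induction covers $A'$, and it covers $A''$ if $\mu_{A''}(S)\ge\frac12$. If $\mu_{A''}(S)<\frac12$, we use
\[
t\ge D(A',A'')\ge\mu_{A'}(S)\cdot\E_{x\in A''}\,w(x,S),
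\]
which gives $\E_{x\in A''}\,w(x,S)\le2t\le4t(1-\mu_{A''}(S))$.
\end{proof}

The second lemma says that two distant sets can be mixed only with the help of a comparable amount of other material.

\begin{lemma}\label{lem:colors}
Consider a binary tree whose leaves have positive sizes and are colored red, blue or gray. For a node $U$, let $\red_U,\blue_U,\gray_U$ be the fractions of its total size in each color. Suppose that $\red_U\blue_{U'}\le\frac19$ for every ordered pair of siblings $U,U'$. Then every node satisfies $\min\{\red_U,\blue_U\}\le\gray_U$.
\end{lemma}
\begin{proof}
The claim holds at the leaves. Suppose that it holds for two siblings. If both satisfy $\red\le\gray$, or both satisfy $\blue\le\gray$, then so does their parent. Otherwise one has $\blue\le\gray<\red$ and the other has $\red\le\gray<\blue$. The first then has $\red>\frac13$ and the second has $\blue>\frac13$, contrary to the hypothesis.
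\end{proof}

From now on $w$ is a $K$-metric, and we set
\[
\delta=\frac1{20K}.
\]
We next bound how much a few outlying points can contribute to an average.

\begin{lemma}\label{lem:outliers}
Let $A,B$ be clusters of height at most $t$. Suppose that both have mass at least $1-q$ in $S=\Ball(o,\rho)$, where $q\le\frac12$. Then for random $x\in A$ and $y\in B$,
\[
\E\big[w(x,y)\cdot\mathbf 1\{x\notin S\text{ or }y\notin S\}\big]\le2Kq(1+Kq)(K\rho+4t).
\]
\end{lemma}
\begin{proof}
Any two points of $S$ are at dissimilarity at most $\sigma=K\rho$. By Lemma~\ref{lem:iso}, $\E\,w(x,S)$ and $\E\,w(y,S)$ are at most $4tq$. If $x\notin S$ and $y\in S$, going through the point of $S$ nearest to $x$ gives $w(x,y)\le K(w(x,S)+\sigma)$. These pairs contribute at most $Kq(4t+\sigma)$, and so do the pairs with $x\in S$ and $y\notin S$. If both points lie outside $S$, going through both nearest points gives $w(x,y)\le K^2(w(x,S)+w(y,S)+\sigma)$. By independence, these pairs contribute at most $K^2q^2(8t+\sigma)$. Adding the three bounds proves the lemma.
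\end{proof}

\begin{corollary}\label{cor:core}
Let $t>0$, and let $A,B$ be clusters of height at most $t$ with $D(A,B)\ge t$. For every $o\in V$, at least one of $A,B$ has mass more than $\delta$ outside $\Ball(o,\frac t{2K})$.
\end{corollary}
\begin{proof}
Otherwise apply Lemma~\ref{lem:outliers} with $q=\delta$. Pairs inside the ball have dissimilarity at most $t/2$, so $D(A,B)\le\frac t2+0.1\cdot1.05\cdot4.5\,t<t$.
\end{proof}

Applied to the blocks of a lower level, this shows that two clusters can overlap only if there are points around the overlap at every intermediate scale.

\begin{lemma}\label{lem:shell}
Let $t>0$, and let $A,B$ be disjoint unions of blocks of $\Pcal_t$. Suppose that both have mass at least $f$ in $\Ball(o,\frac t{2K})$. Then one of them has mass at least $\delta f/2$ in the shell $\{x:\frac t{2K}<w(o,x)<9Kt\}$.
\end{lemma}
\begin{proof}
Color the ball red, the shell gray, and the remaining points blue. If $x$ is red and $y$ is blue, then $9Kt\le w(o,y)\le K\max\{w(o,x),w(x,y)\}$, so $w(x,y)\ge9t$. A merge of $U$ and $U'$ inside a block therefore satisfies $9t\,\red_U\blue_{U'}\le t$. By Lemma~\ref{lem:colors}, every block has $\min\{\red,\blue\}\le\gray$.

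By Corollary~\ref{cor:core}, at most one block of $\Pcal_t$ has $\red\ge1-\delta$. So one of the two sets, say $A$, contains no such block. Each block of $A$ has either $\gray\ge\red$, or $2\gray\ge\blue+\gray>\delta$. In both cases $\gray\ge\delta\red/2$. Averaging over the blocks of $A$, weighted by size, finishes the proof.
\end{proof}

Finally, we need a way to turn many close pairs into an overlap.

\begin{lemma}\label{lem:center}
Suppose that a fraction $\nu>0$ of the pairs in $A\times B$ have dissimilarity at most $\rho$. Then for some $o\in V$, both $A$ and $B$ have mass at least $\frac\nu{2-\nu}\ge2\nu-1$ in $\Ball(o,K\rho)$.
\end{lemma}
\begin{proof}
Call these pairs close. For $x\in A$ let $p_x=\mu_B(\Ball(x,\rho))$, and for $y\in B$ let $p'_y=\mu_A(\Ball(y,\rho))$. Over a uniformly random close pair, each of $1/p_x$ and $1/p'_y$ has mean at most $1/\nu$. So some close pair has $1/p_x+1/p'_y\le2/\nu$. Both terms are at least $1$, hence $p_x,p'_y\ge\nu/(2-\nu)$. Take $o=x$, and note that $\Ball(x,K\rho)$ contains both $\Ball(x,\rho)$ and $\Ball(y,\rho)$. The last inequality in the statement is equivalent to $(1-\nu)^2\ge0$.
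\end{proof}

\subsection{Analysis (Proof of Theorem~\ref{thm:main})}
We show that in every merge triple, a constant fraction of the triples of points are expensive for every tree.

\begin{lemma}\label{lem:triple}
Let $A,B,C$ be three distinct current clusters just before a merge of height $h>0$, and let $\rho=h/(36K^6)$. For random $x\in A$, $y\in B$, $z\in C$,
\[
\Prob\big[\min\{w(x,y),w(x,z),w(y,z)\}>\rho\big]\ge\frac{\delta^2}{28}.
\]
\end{lemma}
\begin{proof}
Call a pair \emph{close} if its dissimilarity is at most $\rho$, and call a triple \emph{spread} if it has no close pair. By Observation~\ref{obs:basic}(c), Corollary~\ref{cor:core} applies to any two of the three clusters with $t=h$. Since $K\rho\le\frac h{2K}$, Lemma~\ref{lem:center} shows that
\begin{equation}\label{eq:notclose}
\text{between any two of $A,B,C$, at least a $\delta/2$ fraction of the pairs are not close.}
\end{equation}

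If the triple is spread with probability at least $\frac14$, we are done. Otherwise, between some two of the clusters at least a quarter of the pairs are close. The statement is symmetric, so let these be $A$ and $B$. Let $o$ be the point given by Lemma~\ref{lem:center}, and define three regions:
\[
H_0=\Ball(o,K\rho),\quad
H_1=\{v:K^2\rho<w(o,v)<18K^4\rho\},\quad
H_2=\{v:w(o,v)>18K^5\rho\}.
\]
Their masses are as follows.
\begin{itemize}
\item Both $A$ and $B$ have mass at least $\frac17$ in $H_0$, by Lemma~\ref{lem:center}.
\item One of $A,B$ has mass at least $\delta/14$ in $H_1$, by Lemma~\ref{lem:shell} with $t=2K^3\rho<h$.
\item One of $A,B$ has mass at least $\delta$ in $H_2$, by Corollary~\ref{cor:core}, because $18K^5\rho=\frac h{2K}$.
\end{itemize}
If $u\in H_i$ and $v\in H_j$ with $i<j$, then $w(o,v)>K\max\{w(o,u),K\rho\}$, which forces $w(u,v)>K\rho$. Hence points of different regions are not close, and no point is close to members of two different regions.

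\medskip\noindent\textbf{Case 1:} \emph{The same cluster, say $A$, has the stated mass in $H_1$ and in $H_2$.} Then $A$ has mass at least $\delta/14$ in each region. By \eqref{eq:notclose}, the pair $y,z$ is not close with probability at least $\delta/2$. Given such a pair, some region contains no point close to $y$ or to $z$. If $x$ falls in that region, the triple is spread. This has total probability at least $\delta^2/28$.

\medskip\noindent\textbf{Case 2:} \emph{One cluster, say $A$, has the stated mass in $H_1$, and $B$ has it in $H_2$.} Fix $z$. There are two regions with no point close to $z$, and the triple is spread if $x$ and $y$ fall one in each. The events $(x,y)\in H_1\times H_2$, $(x,y)\in H_0\times H_2$ and $(x,y)\in H_1\times H_0$ cover the three possible choices of two regions. Their probabilities are at least $\delta^2/14$, $\delta/7$ and $\delta/98$. Since $\delta\le\frac1{20}$, each is at least $\delta^2/28$.
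\end{proof}

For a merge triple with $D(A,B)=h$, Lemma~\ref{lem:triple} gives
\[
\E\min\{w(x,y),w(x,z),w(y,z)\}\ge\frac{\delta^2}{28}\cdot\frac h{36K^6}=\frac h{403200\,K^8},
\]
and this is trivial if $h=0$. Observation~\ref{obs:triples} now proves Theorem~\ref{thm:main}. \qed

\begin{remark}
Fast implementations merge any pair whose average is within a factor $\gamma$ of the smallest \citep{ACH}. The proof covers them. The smallest average still never decreases. Let $h$ be its value before the merge, and let $\Pcal_t$ be the first partition in which it exceeds $t$. The merges inside blocks of $\Pcal_t$ then have height at most $\gamma t$, and those inside current clusters at most $\gamma h$. Every step goes through with $\delta=1/(20\gamma K)$, with outer radius $9\gamma Kt$ for the shell, with $18\gamma$ in place of $18$ in $H_1$ and $H_2$, and with $\rho=h/(36\gamma K^6)$. The algorithm pays at most $\gamma h$ per triple, so its ratio is $O(\gamma^4K^8)$.
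\end{remark}

\section{A Sharp Guarantee at Every Scale}\label{sec:window}
Fix $\kappa>1$ and a scale $a>0$. Call a pair \emph{near} if its dissimilarity is at most $a$, \emph{far} if it is at least $\kappa a$, and \emph{borderline} otherwise. A partition \emph{errs} on a near pair if it separates it, and on a far pair if it keeps it together.

\begin{theorem}\label{thm:window}
For every $\kappa>K$ there is a constant $c=c(K,\kappa)$ with the following property. On every $K$-metric and for every $a>0$, let $t=\frac12(1+\kappa/K)a$. Then the number of pairs on which $\Pcal_t$ errs is at most $c$ times the number of borderline pairs.
\end{theorem}

The condition $\kappa>K$ cannot be weakened. For $\kappa\le K$, the instance of Lemma~\ref{lem:hard-window} with $b=\kappa a$ has no borderline pairs, and yet every partition errs. On that instance Average-Linkage also makes $\Omega(n)$ times more errors than the best partition. For $\kappa\le2$ the instance is a metric.

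\subsection{Analysis (Proof of Theorem~\ref{thm:window})}
Define $\eta\in(0,1)$ by $a=(1-\eta)t$. Then $\kappa a=(1+\eta)Kt$, and $\eta$ depends only on $\kappa/K$.

\paragraph{Proof Sketch:} Lemma~\ref{lem:colors} limits the mixing of two sets at dissimilarity $9t$. We first improve $9t$ to $(1+\eta)t$. Once the run has reached some level, all averages exceed that level. We can therefore subtract it and apply Lemma~\ref{lem:colors} again to the next short interval of heights. It follows that, seen from any one point, a cluster is almost entirely near or almost entirely far, up to its borderline points. A variance inequality extends this from points to pairs of clusters. The averages then decide which of the two alternatives holds.

\begin{lemma}\label{lem:sharp}
There is a constant $M=M(\eta)$ with the following property. Color $V$ red, blue and gray so that every red point and every blue point have dissimilarity at least $(1+\eta)t$, where $t>0$. Then every cluster $A$ of height at most $t$ satisfies $\min\{\red_A,\blue_A\}\le M\gray_A$.
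\end{lemma}
\begin{proof}
Let $\epsilon=\eta/8$, $k=\lceil18/\eta\rceil$ and $t_i=it/k$. We prove the claim for clusters of height at most $t_i$, with a constant $M_i$, by induction on $i\le k$. All dissimilarities inside a cluster of height $0$ vanish. Such a cluster cannot contain both a red and a blue point, so we take $M_0=0$.

Let $A$ have height in $(t_i,t_{i+1}]$. It is a union of blocks of $\Pcal_{t_i}$. Call a block \emph{reddish} if it has $\red\ge1-\epsilon$, \emph{bluish} if it has $\blue\ge1-\epsilon$, and \emph{mixed} otherwise. Any two blocks have average dissimilarity more than $t_i$. A reddish block and a bluish block have average dissimilarity at least
\[
(1-\epsilon)^2(1+\eta)t\ge(1+\eta/2)t\ge t_i+\eta t/2.
\]
Consider a merge of $U$ and $U'$ inside $A$ of height more than $t_i$. Let $f$ be the fraction of $U$ in reddish blocks and $f'$ the fraction of $U'$ in bluish blocks. Then
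\[
t_i+ff'\cdot\eta t/2\le D(U,U')\le t_{i+1}\le t_i+\eta t/18,
\]
so $ff'\le\frac19$. Apply Lemma~\ref{lem:colors} to the tree with root $A$ whose leaves are the blocks. Up to exchanging the colors, the total size of the bluish blocks of $A$ is at most that of its mixed blocks.

Let $G$ be the number of gray points in $A$. By induction, a mixed block satisfies $\epsilon<\min\{\red,\blue\}+\gray\le(M_i+1)\gray$. So the mixed and bluish blocks together contain at most $2(M_i+1)G/\epsilon$ points. A reddish block has $\blue<\red$, and so $\blue\le M_i\gray$ by induction. Hence $A$ has at most $M_{i+1}G$ blue points, where $M_{i+1}=M_i+2(M_i+1)/\epsilon$. Take $M=M_k$.
\end{proof}

\begin{lemma}\label{lem:pairs}
Let $A,B$ be clusters of height at most $t$, possibly equal. Let $\nu,\beta,\varphi$ be the fractions of near, borderline and far pairs in $A\times B$, and let $c=82K^3(M+1)/\eta$.
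\begin{enumerate}
\item[\emph{(i)}] If $D(A,B)\le t$, then $\varphi\le c\beta$.
\item[\emph{(ii)}] If $D(A,B)\ge t$, then $\nu\le c\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a point $o$. Color each point red, gray or blue according to whether its pair with $o$ is near, borderline or far. If $u$ is red and $v$ is blue, then $(1+\eta)Kt\le w(o,v)\le K\max\{a,w(u,v)\}$, so $w(u,v)\ge(1+\eta)t$. By Lemma~\ref{lem:sharp}, in each of $A$ and $B$,
\[
\red(1-\red)=\red\blue+\red\gray\le\min\{\red,\blue\}+\gray\le(M+1)\gray,
\]
and likewise $\blue(1-\blue)\le(M+1)\gray$. The inequality of \citet{ES} states that a function $Z$ of independent $x$ and $y$ satisfies $\Var Z\le\E\Var(Z\mid x)+\E\Var(Z\mid y)$. Apply it to the indicator that $(x,y)$ is near, and to the indicator that it is far. Taking $o=x$ and $o=y$ to bound the conditional variances gives
\begin{equation}\label{eq:var}
\nu(1-\nu)\le2(M+1)\beta,\qquad\varphi(1-\varphi)\le2(M+1)\beta.
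\end{equation}

For (i), Markov's inequality gives $\varphi\le1/(1+\eta)$. So $1-\varphi\ge\eta/2$, and \eqref{eq:var} proves the claim.

For (ii), by \eqref{eq:var} it suffices to show that $q=1-\nu$ is at least $\eta/(41K^3)$. Suppose not. By Lemma~\ref{lem:center}, both clusters have mass at least $1-2q$ in some $S=\Ball(o,Kt)$. Near pairs contribute at most $(1-\eta)t$ to $D(A,B)$. The other pairs inside $S$ contribute at most $qK^2t$. By Lemma~\ref{lem:outliers}, the pairs with a point outside $S$ contribute at most $4Kq(1+2Kq)(K^2+4)t\le40K^3qt$. Hence $D(A,B)\le(1-\eta+41K^3q)t<t$, a contradiction.
\end{proof}

By Observation~\ref{obs:basic}, part (i) applies to each block of $\Pcal_t$ paired with itself, and part (ii) applies to each pair of distinct blocks. Multiplying by the numbers of pairs and summing proves Theorem~\ref{thm:window}. \qed

\subsection{Consequences for other objectives}\label{sec:consequences}
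Lemma~\ref{lem:pairs} holds at every scale below $D(A,B)$. Iterating it shows that the average used by the algorithm is also the typical dissimilarity. Proofs for this subsection are deferred to Appendix~\ref{app:window}.

\begin{theorem}\label{thm:moments}
For every $K$ there is $p_K>0$ with the following property. Let $A,B$ be distinct clusters that are current at the same time, with $D(A,B)>0$. Then for every exponent $q\ge-p_K$,
\[
\E_{x\in A,\,y\in B}\,w(x,y)^q\le O_{K,q}(1)\cdot D(A,B)^q.
\]
\end{theorem}

For Euclidean data, \citet{WM} maximize a \emph{revenue}, summed over all pairs. A pair $x\in A$, $y\in B$ joined by the merge of $A$ and $B$ earns $\min\{1,\|x-y\|/\max\{\|x-\bar A\|,\|y-\bar B\|\}\}$, where $\bar A,\bar B$ are the centroids. It earns $1$ if the denominator is $0$.

\begin{corollary}\label{cor:others}
Let $T$ be the tree built by Average-Linkage on a $K$-metric $w$.
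\begin{enumerate}
\item[\emph{(i)}] For every $q>0$, $T$ is an $O_{K,q}(1)$-approximation for \ref{obj4} with dissimilarities $w^q$.
\item[\emph{(ii)}] If $w$ is positive on distinct points and $0<p\le p_K$, then $T$ is an $O_K(1)$-approximation for \ref{obj1} with similarities $w^{-p}$.
\item[\emph{(iii)}] If $w$ is a Euclidean distance, then $T$ earns a constant fraction of the optimal revenue.
\end{enumerate}
\end{corollary}

\section{Conclusion - Discussion}
The instances on which Average-Linkage looks like a random tree are far from satisfying the triangle inequality. On metrics it can still be misled by gaps of a factor $2$, but it respects larger gaps up to the number of borderline pairs. The maximization objectives hide this, because every tree collects a large part of their value. The minimization form has the same optimal trees as \ref{obj3} and makes the difference visible.

The main question left open is quantitative. For metrics our proof gives a ratio of about $10^8$, while Lemma~\ref{lem:hard-cost} gives a lower bound of only $\frac32$. We expect the truth to be much closer to the lower bound. Similarly, our exponent $p_K$ is very small, and it would be interesting to find the largest exponent for which Corollary~\ref{cor:others}(ii) holds. Finally, Proposition~\ref{prop:others} does not cover Ward's method or centroid linkage, and we do not know their ratios for \ref{obj4}.

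\appendix
\section{Deferred Proofs of Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:hard-cost}]
Every triple pays at least $a$, and it pays exactly $a$ in a tree whose root splits $L$ from $R$. A merged edge of $\Mcal$ has average dissimilarity $\frac{a+b}2>a$ to every other point. So Average-Linkage first merges all edges of $\Mcal$, and all later merges have height $\frac{a+b}2$. Only $O(n^2)$ triples contain an edge of $\Mcal$, and Observation~\ref{obs:triples} gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard-window}]
Let $\{\ell,r\}$ and $\{\ell',r'\}$ be edges of $\Mcal$ with $\ell,\ell'\in L$. A partition without errors would join $\ell$ to both $r$ and $\ell'$ but separate $r$ from $\ell'$, which is impossible. The partition $(L,R)$ errs exactly on $\Mcal$. Every partition formed by Average-Linkage is a refinement or a coarsening of $\Mcal$. So it either keeps both pairs $\ell r'$ and $\ell'r$ together, or separates both pairs $\ell\ell'$ and $rr'$. This gives at least $2\binom{n/2}2=n(n-2)/4$ errors.
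\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:others}]
Place half of the points at $0$ and half at $1$. Then $\OPT=0$. In a random tree each pair of a triple is equally likely to be joined first, so the expected value is $(n-2)\tw/3>0$.

Now run a weight-robust method on the points $1,\dots,N$, where $N\ge4$. The root of its tree separates two consecutive points $x,y$. Some $z\in\{1,N\}$ is at distance at least $N/2-1$ from both. Replace each of $x,y,z$ by $m=N^2$ copies, so that $n=\Theta(N^2)$. The root still separates the copies of $x$ from those of $y$. Hence each triple with one copy of each of $x,y,z$ pays at least $N/2-1$, for a total of $\Omega(m^3N)$.

Another tree first joins coincident copies, then joins $x$ with $y$, then adds $z$, and then adds the remaining points. A triple made of copies of $x,y,z$ pays at most $1$. There are $O(Nn^2)$ other triples and each pays at most $N$. So $\OPT=O(m^3)$, and the ratio is $\Omega(N)=\Omega(\sqrt n)$.
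\end{proof}

\section{Deferred Proofs of Section~\ref{sec:window}}\label{app:window}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
We may assume $K\ge2$. Write $D=D(A,B)$. Since $A$ and $B$ are current together, both have height at most $D$.

\emph{Negative exponents.} Let $F(u)=\Prob[w(x,y)\le u]$, and fix $0<t\le D$. We can partition $A\times B$ into products $A'\times B'$ of clusters of height at most $t$ with $D(A',B')\ge t$. Indeed, if $A$ and $B$ have height at most $t$, one product suffices. Otherwise a merge of height more than $t$ has already occurred, so both are unions of blocks of $\Pcal_t$.

Apply Lemma~\ref{lem:pairs}(ii) with $\eta=\frac12$ to each product and average. We get $F(t/2)\le c\,(F(3Kt/2)-F(t/2))$. With $\theta=c/(c+1)<1$, this says that $F(u)\le\theta F(3Ku)$ for all $0<u\le D/2$. Therefore
\[
F\big(\tfrac D2(3K)^{-j}\big)\le\theta^j\qquad\text{for all integers }j\ge0,
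\]
and in particular $F(0)=0$. Choose $p_K>0$ with $\theta(3K)^{p_K}<1$. For $0<p\le p_K$,
\[
\E\,w(x,y)^{-p}\le(D/2)^{-p}\Big(1+\sum_{j\ge0}\theta^j(3K)^{p(j+1)}\Big)=O_K(D^{-p}).
\]

\emph{Positive exponents.} By Markov's inequality, at least $\frac34$ of the pairs have dissimilarity at most $4D$. By Lemma~\ref{lem:center}, both clusters have mass at least $\frac12$ in some $\Ball(o,4KD)$. Let $u\ge4KD$. A point $x$ with $w(o,x)>Ku$ has $w(x,\Ball(o,u))>u$. So Lemma~\ref{lem:iso} gives
\[
u\cdot\Prob[w(o,x)>Ku]\le4D\cdot\Prob[w(o,x)>u].
\]
By induction, $\Prob[w(o,x)>4K^{j+1}D]\le K^{-j(j+1)/2}$ for all $j\ge0$. Hence $\E\,w(o,x)^q=O_{K,q}(D^q)$ for every $q>0$. The same holds for $y$, and $w(x,y)\le K\max\{w(o,x),w(o,y)\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:others}]
(i) Consider a merge triple of height $h$. If $h=0$, then $T$ pays nothing for it. Otherwise $T$ pays on average $O_{K,q}(h^q)$ per triple of points, by Theorem~\ref{thm:moments}. By Lemma~\ref{lem:triple}, every tree pays on average at least $\frac{\delta^2}{28}(h/(36K^6))^q$.

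(ii) In \ref{obj1} every tree pays $2\sum_{i<j}s_{ij}$. In addition, each triple pays the similarities of the two pairs that are not joined first. Consider a merge triple, named so that $D(A,B)\le D(A,C)\le D(B,C)$. By the bound for negative exponents above, $T$ pays on average $O_K(D(A,C)^{-p})$ per triple of points. Any tree pays at least $(w(x,y)+w(x,z)+w(y,z))^{-p}$ for the triple $x,y,z$. By Jensen's inequality, this has mean at least $(D(A,B)+D(A,C)+D(B,C))^{-p}$. Since $D(B,C)\le K(D(A,B)+D(A,C))\le2K\,D(A,C)$, the mean is at least $(4K\,D(A,C))^{-p}$.

(iii) No pair earns more than $1$, so it suffices to show that each merge of $A$ and $B$ earns $\Omega(|A||B|)$. Let $h$ be its height. If $h=0$, all its points coincide and every pair earns $1$. Otherwise, convexity gives $\E\|x-\bar A\|\le D(A,A)\le h$, and likewise for $y$. So with probability at least $\frac34$, both points are within $8h$ of their centroids. By Theorem~\ref{thm:moments} with $q=-p_2$ and Markov's inequality, there is an absolute constant $c_0\in(0,1)$ such that $\|x-y\|\ge c_0h$ with probability at least $\frac34$. Hence at least half of the pairs earn at least $c_0/8$.
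\end{proof}

\end{document}
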